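\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathscr G}
\newcommand{\T}{\mathscr T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\tail}{\overline\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Var}{Var}

\title{Extremes of the zero-average Gaussian free field\\
on random graphs with given degrees}
\author{Claude}
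\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the zero-average Gaussian free field on the configuration model with
minimum degree $r\ge3$, assuming that a positive fraction of the half-edges
belongs to vertices of degree $r$. We prove that the extremal point process
converges, in the quenched sense, to a Poisson point process with intensity
$e^{-x}\,\dd x$, and we identify the centring. The same holds for uniform simple
graphs if, in addition, the degrees have a bounded second moment. This extends a
theorem of Hartung, Klippel and M\"onch on random regular graphs. For
non-constant degrees the centring contains a new term, which is periodic in
$\log\log N$. We show that this term is non-constant for all non-regular degree
laws that are sufficiently close to regular. We also obtain a Poisson
approximation with polynomial error on every expander whose minimum and average
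degrees are comparable.
\end{abstract}

\section{Introduction and main result}

The zero-average Gaussian free field (GFF) on large regular graphs has received
much attention as a model of correlated percolation; see \cite{AC,Cerny,Conchon}.
This article concerns the largest values of the field, and how they change when
the degrees of the graph are allowed to vary.

Poisson limits for the extremes were proved in \cite{CCH} for $\Z^d$ and in
\cite{DH} for the torus, both for $d\ge3$. The work closest to ours is that of
Hartung, Klippel and M\"onch \cite{HKM}. They showed that on a random $r$-regular
graph, $r\ge3$, the extremes behave like those of i.i.d.\ Gaussian variables with
the variance of the GFF on the $r$-regular tree. Analogous theorems for random
regular graphs have since been proved for the membrane model, including growing
degrees \cite{CHHK}, and for the cover time \cite{HK}.

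These results rely on almost all vertices having the same local geometry. For
random graphs with given non-constant degrees, we are only aware of first-order
information. The leading term of the cover time was found in \cite{ACF}, and for
bounded degrees it is tied to the expected maximum of the GFF by \cite{Ding}. On
such graphs the variance changes from vertex to vertex, and the centring depends
on the upper tail of its distribution. Our main task is to compute the effect of
this tail up to a factor $1+o(1)$.

Let $\G$ be a connected multigraph on $[N]=\{1,\dots,N\}$ with degrees $d_x$,
loops being counted twice, and put $\pi(x)=d_x/\sum_yd_y$. Let
$(\overline X_t)_{t\ge0}$ be the walk that jumps at rate one along a uniformly
chosen half-edge. The \emph{zero-average GFF} is the centred Gaussian field
$\Psi$, with law $\P^{\G}$, whose covariance is
\[
 G_\G(x,y):=\frac1{d_y}\int_0^\infty
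 \big(\P^\G_x(\overline X_t=y)-\pi(y)\big)\,\dd t .
\]
Equivalently, $\Psi$ has density proportional to
$\exp(-\frac12\sum_{\text{edges }xy}(\Psi(x)-\Psi(y))^2)$ on the hyperplane
$\sum_x\pi(x)\Psi(x)=0$. On an $r$-regular graph, $\sqrt r\,\Psi$ is the field of
\cite{HKM}. On a disconnected graph we set $\Psi=0$.

Fix an integer $r\ge3$ and $\eta\in(0,1]$. Let $\cD$ be the set of probability
laws $p$ on $\{r,r+1,\dots\}$ with finite mean and
\begin{equation}\label{eq:q}
 q=q(p):=\frac{r\,p_r}{\sum_kk\,p_k}\ge\eta .
\end{equation}
For each $N$ in some infinite set, take a degree sequence $(d_x)_{x\in[N]}$ with
even sum whose empirical law $p^N$ lies in $\cD$. The laws $p^N$ need not
converge. Under $\bP$, let $\G_N$ be either
\begin{enumerate}[(a)]
\item the configuration model, obtained by pairing the half-edges uniformly at
random; or
\item a uniform simple graph with these degrees, in which case we also assume
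$\sum_xd_x^2=O(N)$.
\end{enumerate}
We write $\Psi_N$ for the field on $\G_N$ and $\P_N=\int\P^{\G_N}\,\dd\bP$ for the
annealed law. Put
\[
 \sigma^2:=\frac{r-1}{r(r-2)},\qquad
 a_N:=\sqrt{2\log N}-\frac{\log\log N+\log(4\pi)}{2\sqrt{2\log N}},\qquad
 b_N:=a_N^{-1}.
\]

For $p\in\cD$, let $\T_p$ be the Galton--Watson tree in which the root $o$ has $k$
children with probability $p_k$, and any other vertex has $k-1$ children with
probability $kp_k/\sum_jjp_j$. Let $\cC$ be its effective conductance from $o$ to
infinity. Comparison with the $r$-regular tree gives $\sigma^2\cC\ge1$. Define
\begin{equation}\label{eq:Theta}
 \Theta_p(t):=-\lim_{n\to\infty}\frac1{z_n}
 \log\bE\exp\Big(-\frac{z_n^2}2(\sigma^2\cC-1)\Big),
 \qquad z_n=(r-1)^ne^t,\quad t\in\R .
\end{equation}
By Theorem~\ref{thm:Theta} below, this is a continuously differentiable periodic
function. With $p=p^N$ and $q=q(p^N)$, our centring is
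\begin{equation}\label{eq:centring}
 m_N:=a_N-\Theta_p(\log a_N)
 +b_N\Big(\log p_r-\frac r{r-2}\log q-\frac12\Theta_p'(\log a_N)^2\Big).
\end{equation}
Finally, set $Z_x:=\Psi_N(x)/\sigma$ and
\[
 \cP_N:=\sum_{x\in[N]}\delta_{(Z_x-m_N)/b_N},\qquad
 M_N:=\max_{x\in[N]}\frac{Z_x-m_N}{b_N}.
\]
We denote by $\cP_\infty$ a Poisson point process with intensity $e^{-x}\,\dd x$
and by $M_\infty$ its largest atom. The symbol $\Rightarrow$ stands for
convergence in law, with the vague topology on point measures.

\begin{theorem}[Extremal point process and maximum for given degrees]
\label{thm:main}
Let $r\ge3$ and $p^N\in\cD$, and let $\G_N$ be as in {\rm(a)} or {\rm(b)}. There
are sets of graphs $\Omega_N$ with $\bP(\G_N\in\Omega_N)\to1$ such that, along
every sequence $\G_N\in\Omega_N$,
\[
 (\cP_N,M_N)\ \Longrightarrow\ (\cP_\infty,M_\infty)
 \qquad\text{under }\P^{\G_N}.
\]
The convergence also holds under $\P_N$. In particular, for all $t\in\R$,
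\[
 \P_N\Big(\max_{x\in[N]}\Psi_N(x)\le\sigma(m_N+tb_N)\Big)
 \longrightarrow\exp(-e^{-t}).
\]
\end{theorem}

\begin{theorem}[The periodic correction]\label{thm:Theta}
There are $c,C>0$, depending only on $r$ and $\eta$, such that the following
holds for all $p\in\cD$.
\begin{enumerate}[\rm(i)]
\item The limit \eqref{eq:Theta} exists. The function $\Theta_p$ is continuously
differentiable and has period $\log(r-1)$. Moreover, $|\Theta_p'|\le\Theta_p$ and
$c(1-q)\le\Theta_p\le C(1-q)$.
\item If $1-q\le c$, then $\max\Theta_p-\min\Theta_p\ge c(1-q)$.
\end{enumerate}
\end{theorem}

For regular graphs we have $p_r=q=1$, so that $m_N=a_N$ and we recover
\cite[Theorem~1.1]{HKM}. If $q$ stays away from one, the maximum drops by an
amount of order one, which is far larger than its fluctuations. By part (ii),
$\max_xZ_x-a_N$ may fail to converge in law even when $p^N$ converges; see
Remark~\ref{rem:limit}. We do not know whether $\Theta_p$ is non-constant for
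every $p$ with $q<1$, and we do not treat degrees one and two.

The correction has the following heuristic explanation. Raising a degree at
distance $k$ from $x$ lowers the variance at $x$ by an amount of order
$(r-1)^{-2k}$. At height $a_N$ this matters as long as $(r-1)^k\lesssim a_N$. A
ball of that radius has order $a_N$ vertices, and the probability that it is
$r$-regular is exponentially small in $a_N$. This costs a height of order one.
Periodicity appears because the radius is an integer.

The proof of Theorem~\ref{thm:main} has three ingredients.
\begin{itemize}
\item[(1)] A comparison with independent variables of unequal variances
(Section~2). The use of Gaussian comparison follows \cite{HKM}. We replace
pointwise Green function estimates by a spectral bound. This requires no local
tree structure and gives a polynomial error.
\item[(2)] Sharp asymptotics for the annealed tail of the GFF at the root of
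$\T_p$ (Section~3). Periodic terms are familiar from the small values of the
Galton--Watson martingale limit in the B\"ottcher case \cite{BB,FW,BGMS}. That
limit satisfies a linear recursion. The recursion for the conductance is
non-linear, and the non-linearity contributes on every scale. We control it
through a hierarchical model of the type introduced by Dyson \cite{Dyson}.
\item[(3)] A local approximation of the variances on $\G_N$ that allows for very
large degrees (Section~4.1).
\end{itemize}
These are combined in Section~4.2. Throughout, $\tail$ is the upper tail of the
standard Gaussian law, and $c,C$ are positive constants that may change from line
to line.

\section{A Gaussian comparison principle on expanders}

Let $P$ be the transition matrix of simple random walk on $\G$. The spectral gap
is the second smallest eigenvalue of $I-P$. For $\kappa\in(0,1]$, we call $\G$ a
\emph{$\kappa$-balanced expander} if its spectral gap is at least $\kappa$ and
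$\pi(x)\ge\kappa/N$ for all $x$. The second condition holds for regular graphs of
any degree. Put
\[
 \Lambda_\G(u):=\sum_{x\in[N]}\P^\G(\Psi(x)>u).
\]
In this section, constants depend only on $\kappa$.

\begin{theorem}\label{thm:comp}
\begin{enumerate}[\rm(i)]
\item There are $c,C>0$ such that the following holds on every $\kappa$-balanced
expander $\G$ with $N\ge2$ vertices. If $\Lambda_\G(u)\le N^c$, and
$f:\R\to[0,\infty]$ is non-decreasing and vanishes on $(-\infty,u]$, then
\begin{equation}\label{eq:laplace}
 \Big|\E^\G e^{-\sum_xf(\Psi(x))}
 -\exp\Big(-\sum_x\E^\G\big[1-e^{-f(\Psi(x))}\big]\Big)\Big|\le CN^{-c}.
\end{equation}
Moreover,
$\sup_{u\in\R}\big|\P^\G(\max_x\Psi(x)\le u)-e^{-\Lambda_\G(u)}\big|\le CN^{-c}$.
\item Let $\G_N$ be deterministic $\kappa$-balanced expanders on $[N]$. Let
$\tau_N:\R\to\R$ be continuous and strictly increasing, with
$\sum_x\P^{\G_N}(\tau_N(\Psi_N(x))>t)\to e^{-t}$ for all $t\in\R$. Then
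\[
 \Big(\sum_x\delta_{\tau_N(\Psi_N(x))},\ \max_x\tau_N(\Psi_N(x))\Big)
 \Longrightarrow(\cP_\infty,M_\infty).
\]
One may always take $\tau_N=-\log\Lambda_{\G_N}$.
\end{enumerate}
\end{theorem}

The proof uses two known results. The first is the normal comparison lemma.

\begin{lemma}[{\cite[Theorem~4.2.1]{LLR}}]\label{lem:normal}
Let $(\xi_i)_{i\le n}$ be a centred Gaussian vector with unit variances and
correlations $\rho_{ij}\in(-1,1)$, $i\ne j$. For all real $t_1,\dots,t_n$,
\[
 \Big|\P(\xi_i\le t_i\text{ for all }i)-\prod_i\P(\xi_i\le t_i)\Big|
 \le\frac1{2\pi}\sum_{i<j}\frac{|\rho_{ij}|}{\sqrt{1-\rho_{ij}^2}}
 \exp\Big(-\frac{t_i^2+t_j^2}{2(1+|\rho_{ij}|)}\Big).
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma~4.1]{BBCM}, see also \cite[Lemma~2.3]{HKM}}]
\label{lem:pp}
Let $P_N$ and $P_\infty$ be point processes on $\R$ with
$P_\infty((0,\infty))<\infty$ almost surely. Suppose that
$\E e^{-\langle P_N,\varphi\rangle}\to\E e^{-\langle P_\infty,\varphi\rangle}$
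for every smooth non-decreasing $\varphi$ that vanishes near $-\infty$ and is
constant near $+\infty$. Then $(P_N,\max P_N)\Rightarrow(P_\infty,\max P_\infty)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
We may assume that $N$ is large, and we drop $\G$ from the notation.

\emph{Correlations.} The matrix $\Gamma(x,y)=\sqrt{d_xd_y}\,G(x,y)$ is the
pseudo-inverse of the symmetrised version of $I-P$. The kernel of the latter is
spanned by the unit vector $\sqrt\pi$, and its other eigenvalues lie in
$[\kappa,2]$. Hence, as quadratic forms,
\[
 \tfrac12\big(I-\sqrt\pi\sqrt\pi^{\,\top}\big)\le\Gamma\le\kappa^{-1}I .
\]
If a vector $w$ is supported on two vertices $x\ne y$, the Cauchy--Schwarz
inequality gives
$w^\top\Gamma w\ge\frac12(1-\pi(x)-\pi(y))|w|^2\ge\frac\kappa4|w|^2$. Let
$v_x=G(x,x)$, and let $\rho_{xy}$ be the correlation of $\Psi(x)$ and $\Psi(y)$.
We use the last bound with $(w_x,w_y)=(1,0)$ and with
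$(w_x,w_y)=(\Gamma(x,x)^{-1/2},\pm\Gamma(y,y)^{-1/2})$. Together with
$\sum_y\Gamma(x,y)^2\le\kappa^{-2}$, this yields
\begin{equation}\label{eq:corr}
 \frac\kappa4\le d_xv_x\le\frac1\kappa,\qquad
 |\rho_{xy}|\le1-\frac{\kappa^2}4\quad(x\ne y),\qquad
 \sum_y\rho_{xy}^2\le C .
\end{equation}

\emph{Levels.} Suppose that $\Lambda(u)\le\sqrt N$, and put $t_x=u/\sqrt{v_x}$ and
$\alpha_x=e^{-t_x^2/2}$. At least half of the vertices have degree at most
$2\kappa^{-1}\min_yd_y$. By \eqref{eq:corr}, these satisfy
$v_x\ge(\kappa^3/8)\max_yv_y$. One of them has $\tail(t_x)\le2N^{-1/2}$, which
forces $u>0$ and $t_x^2\ge\frac12\log N$. Therefore
\begin{equation}\label{eq:alpha}
 \max_y\alpha_y\le N^{-c_1},\qquad c_1:=\kappa^3/32 .
\end{equation}
Let $\gamma=2/(2-\kappa^2/4)\in(1,2)$, $c_2=c_1(\gamma-1)/12$ and $s=N^{-4c_2}$.
If $t_x^2\le4\log N$, then
$\alpha_x^{1/(1+s)}\le C\alpha_x\le C\sqrt{\log N}\,\tail(t_x)$. Otherwise
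$\alpha_x^{1/(1+s)}\le1/N$. So, if $\Lambda(u)\le N^{c_2}$, then
\[
 A:=\sum_x\alpha_x^{1/(1+s)}\le CN^{c_2}\sqrt{\log N}.
\]
By \eqref{eq:corr}, each $x$ has at most $Cs^{-2}$ partners $y\ne x$ with
$|\rho_{xy}|>s$. For these pairs we use
$(\alpha_x\alpha_y)^{1/(1+|\rho_{xy}|)}\le\frac12(\alpha_x^\gamma+\alpha_y^\gamma)$
and \eqref{eq:alpha}. Adding the remaining pairs, we get
\begin{equation}\label{eq:pairs}
 \sum_{x\ne y}|\rho_{xy}|(\alpha_x\alpha_y)^{1/(1+|\rho_{xy}|)}
 \le Cs^{-2}N^{-c_1(\gamma-1)}A+sA^2=CsA+sA^2\le CN^{-c_2}.
\end{equation}

\emph{Proof of (i).} Let $E_x$ be i.i.d.\ standard exponential variables,
independent of $\Psi$, and put $U_x=\sup\{t:f(t)<E_x\}\in[u,\infty]$. Since each
$\Psi(x)$ has a density,
\[
 \E e^{-\sum_xf(\Psi(x))}=\P(\Psi(x)\le U_x\text{ for all }x),\qquad
 \theta_x:=\E\big[1-e^{-f(\Psi(x))}\big]=\P(\Psi(x)>U_x).
\]
We apply Lemma~\ref{lem:normal} given $(U_x)$, omitting the coordinates with
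$U_x=\infty$. As $U_x\ge u>0$, the error is at most $CN^{-c_2}$ by
\eqref{eq:corr} and \eqref{eq:pairs}. Averaging over the independent $U_x$ shows
that the Laplace functional is within $CN^{-c_2}$ of $\prod_x(1-\theta_x)$. This
product differs from $e^{-\sum_x\theta_x}$ by at most
$\sum_x\theta_x^2\le N^{-c_1}\Lambda(u)\le N^{-c_2}$. Thus \eqref{eq:laplace}
holds with $c=c_2$.

The choice $f=\infty\cdot\mathbf 1_{(u,\infty)}$ gives the bound for the maximum
when $\Lambda(u)\le N^c$. For smaller $u$, both terms are at most
$e^{-N^c}+CN^{-c}$ by monotonicity.

\emph{Proof of (ii).} Take $\varphi$ as in Lemma~\ref{lem:pp} and
$f=\varphi\circ\tau_N$. By assumption, $f$ vanishes below a level at which
$\Lambda$ stays bounded, so (i) applies. By bounded convergence,
\[
 \sum_x\theta_x
 =\int\varphi'(t)e^{-\varphi(t)}\sum_x\P\big(\tau_N(\Psi_N(x))>t\big)\,\dd t
 \longrightarrow\int\varphi'(t)e^{-\varphi(t)}e^{-t}\,\dd t .
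\]
The limit equals $\int(1-e^{-\varphi(t)})e^{-t}\,\dd t$, and Lemma~\ref{lem:pp}
finishes the proof.
\end{proof}

\section{High values of the Gaussian free field on the Galton--Watson tree}

Given $\T_p$, the GFF on this tree has variance $1/\cC$ at the root. Its annealed
tail at level $u$ is therefore $\bE\,\tail(u\sqrt\cC)$. We refer to
\cite[Chapter~2]{LyP} for the basic facts on electrical networks used below. From
now on, constants depend only on $r$ and $\eta$ unless indicated otherwise, and
all asymptotic statements are uniform in $p\in\cD$.

\begin{theorem}[Annealed tail at the root]\label{thm:tree}
As $a\to\infty$, uniformly in $p\in\cD$ and for $s$ in compact sets,
\[
 \log\frac{\bE\,\tail\big(\sigma(a+s)\sqrt\cC\big)}{\tail(a)}
 =\log p_r-\frac r{r-2}\log q-a(s+\Theta)-\frac12(s+\Theta+\Theta')^2+o(1),
\]
where $\Theta=\Theta_p(\log a)$ and $\Theta'=\Theta_p'(\log a)$.
\end{theorem}

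We prove this together with Theorem~\ref{thm:Theta}, after three auxiliary
results. Write
\[
 \beta:=r-1,\qquad \eps:=1-q,\qquad x_\star:=\frac{\beta-1}\beta,\qquad
 h(s):=\frac{s}{\beta(\beta+s)}\quad(s\ge0),
\]
and let $h^n$ be the $n$-th iterate of $h$. Let $K\ge\beta$ be the number of
children of a non-root vertex, so that $\bP(K=\beta)=q$. Consider the network
formed by the descendant tree of this vertex and the edge to its parent, and let
$X$ be its conductance from the parent to infinity. The series and parallel laws
give $X=1-(1+X_1+\dots+X_K)^{-1}$, where the $X_i$ are independent copies of $X$,
independent of $K$. For the $\beta$-ary tree the conductance is $x_\star$. By
Rayleigh monotonicity, $Y:=X-x_\star$ lies in $[0,1/\beta)$, and the recursion
becomes
\begin{equation}\label{eq:rec}
 Y=h\big(Y_1+\dots+Y_K+(K-\beta)x_\star\big).
\end{equation}
Note that $rx_\star=\sigma^{-2}$. If the root has $D$ children, then
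\begin{equation}\label{eq:root}
 \cC-\sigma^{-2}=Y_1+\dots+Y_D+(D-r)x_\star .
\end{equation}
Since $h(s)\le s/\beta^2$, \eqref{eq:rec} gives $\bE Y\le(\eps+\bE Y)/\beta$, and
so $\bE Y\le\eps$. We study
\[
 F(\lambda):=-\log\bE e^{-\lambda Y},\qquad\lambda\ge0 .
\]
This function is concave and non-decreasing, with $0\le F(\lambda)\le\eps\lambda$.

\begin{lemma}\label{lem:H}
For $\lambda>0$ the limit $H(\lambda):=\lim_n\beta^{-n}F(\beta^{2n}\lambda)$
exists. The function $H$ is concave and non-decreasing, and
\[
 H(\beta^2\lambda)=\beta H(\lambda),\qquad
 c\,\eps\sqrt\lambda\le H(\lambda)\le C\eps\sqrt\lambda,\qquad
 \sup_{\lambda\ge1}|F(\lambda)-H(\lambda)|\le C\eps .
\]
\end{lemma}

\begin{proof}
Restricting \eqref{eq:rec} to $\{K=\beta\}$ and using $h(s)\le s/\beta^2$ gives
\begin{equation}\label{eq:up}
 F(\beta^2\lambda)\le\beta F(\lambda)-\log q\le\beta F(\lambda)+\eps/\eta .
\end{equation}
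Iterating from $[1,\beta^2]$, we obtain $F(\lambda)\le C\eps\sqrt\lambda$ for
$\lambda\ge1$.

For a converse to \eqref{eq:up}, fix $\lambda\ge1$. Let $T$ be the sum of a
Poisson$(\beta\lambda)$ number of independent exponential variables of mean
$1/\beta$. Then $\bE T=\lambda$ and $\Var T=2\lambda/\beta$, and for $s\ge0$,
\[
 \bE e^{-sT}=e^{-\beta^2\lambda h(s)}\le e^{-\lambda s+\lambda s^2/\beta}.
\]
Since $Y\ge h(Y_1+\dots+Y_\beta)$, Fubini's theorem gives
$e^{-F(\beta^2\lambda)}\le\bE e^{-\beta F(T)}$. Concavity and monotonicity give
$F(\lambda)-F(T)\le F(\lambda)(\lambda-T)_+/\lambda$. Put
$s=\beta F(\lambda)/\lambda\le C\eps/\sqrt\lambda$. Using $e^{x_+}\le e^x+|x|$,
we find
\[
 e^{\beta F(\lambda)-F(\beta^2\lambda)}\le\bE e^{s(\lambda-T)_+}
 \le e^{\lambda s^2/\beta}+s\sqrt{2\lambda/\beta}\le1+C\eps .
\]
Thus $|F(\beta^2\lambda)-\beta F(\lambda)|\le C\eps$ for $\lambda\ge1$. Summing a
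geometric series proves every assertion except the lower bound on $H$.

Follow a fixed line of descent for $n$ generations. With probability $1-q^n$, one
of these $n$ vertices has more than $\beta$ children, and then
$Y\ge h^n(x_\star)$. Choose $\lambda_0\ge1$ with
$ne^{-\lambda_0h^n(x_\star)}\le\eta^n$. Then
\[
 e^{-F(\lambda_0)}\le q^n+n\eps e^{-\lambda_0h^n(x_\star)}\le q^n(1+\eps),
\]
so $F(\lambda_0)\ge(n-1)\eps$. For $n=n(r,\eta)$ large enough we get
$H(\lambda_0)\ge\eps$. Scaling and monotonicity give the lower bound.
\end{proof}

An error of order one in $F$ would shift the limiting point process, so we must
identify $F-H$. To do so, we show that $\sqrt\lambda\,Y$ concentrates under the
law tilted by $e^{-\lambda Y}$. As $\lambda\to\infty$, the passage from $\lambda$
to $\beta^2\lambda$ is described by the following map. For a compactly supported
probability measure $\nu$, let $\cR\nu$ be the law of
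$\bar w=(w_1+\dots+w_\beta)/\beta$ under the probability measure proportional to
$e^{\beta\bar w^2}\nu^{\otimes\beta}(\dd w)$. The next lemma is a version of
Dyson's observation \cite{Dyson} that the hierarchical model with bounded
couplings has no long-range order.

\begin{lemma}\label{lem:dyson}
If $\nu$ is supported in $[0,B]$, then $\Var(\cR^n\nu)\le C(\beta,B)/n$ for all
$n\ge1$.
\end{lemma}

\begin{proof}
Attach a variable to each leaf of the complete $\beta$-ary tree of height $n$.
For a vertex $v$, let $w_v$ be the average of the variables below $v$. Let
$\mathsf Q$ be the probability measure with density proportional to
$\exp(\beta\sum_{v\text{ not a leaf}}w_v^2)$ with respect to
$\nu^{\otimes\beta^n}$. By induction on $n$, the average at the root has law
$\cR^n\nu$ under $\mathsf Q$. Put $V_j=\Var(\cR^j\nu)$.

Let $v$ have height $j\ge1$ and children $v_1,\dots,v_\beta$. Condition on the
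leaves that are not below $v$. The law of $(w_{v_i})_{i\le\beta}$ is then
$(\cR^{j-1}\nu)^{\otimes\beta}$, reweighted by the terms belonging to $v$ and its
ancestors. When the leaves below $v$ vary, the average at the $k$-th ancestor
varies by at most $B\beta^{-k}$. The logarithm of the weight therefore varies by
at most $2\beta B^2\sum_{k\ge0}\beta^{-k}\le4\beta B^2$. So the law of
$(w_{v_i})_{i\le\beta}$ under $\mathsf Q$ has a density in $[A^{-1},A]$ with
respect to $(\cR^{j-1}\nu)^{\otimes\beta}$, where $A=e^{4\beta B^2}$.

By symmetry, $e_j=\mathsf Q[w_v^2]\in[0,B^2]$ depends only on the height $j$ of
$v$, and
\[
 e_{j-1}-e_j=\mathsf Q\Big[\frac1\beta\sum_i(w_{v_i}-w_v)^2\Big]
 \ge\frac{1-1/\beta}{A}\,V_{j-1}\ge\frac{V_{j-1}}{2A}.
\]
The value at the root is the average of the identically distributed values at
height $j-1$. Hence $V_n\le\Var_{\mathsf Q}(w_{v_1})\le AV_{j-1}$. Summing over
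$1\le j\le n$ gives $nV_n\le2A^2B^2$.
\end{proof}

\begin{prop}\label{prop:F}
The function $H$ is continuously differentiable. As $\lambda\to\infty$, uniformly
in $p\in\cD$ and for $t$ in compact sets,
\[
 F(\lambda+t\sqrt\lambda)=H(\lambda)+t\sqrt\lambda\,H'(\lambda)
 +\frac{\log q+\beta\lambda H'(\lambda)^2}{\beta-1}+o(1).
\]
\end{prop}

\begin{proof}
Choose $B=B(r,\eta)$ such that $F(\lambda)\le B\sqrt\lambda$ for $\lambda\ge1$.
Let $\nu_\lambda$ be the law of $\sqrt\lambda\,Y$ under
$e^{F(\lambda)-\lambda Y}\,\dd\bP$. Then
\begin{equation}\label{eq:nutail}
 \nu_\lambda((y,\infty))\le e^{-(y-B)\sqrt\lambda},\qquad y\ge B,\quad\lambda\ge1 .
\end{equation}
Take any sequence of laws in $\cD$ and any sequence $\lambda_n\to\infty$. The
dependence of $F,H,q$ and $\nu_\lambda$ on $n$ is suppressed. By
\eqref{eq:nutail} and a diagonal argument, we may pass to a subsequence along
which, for every $j\in\Z$, the measures $\nu_{\beta^{2j}\lambda_n}$ converge
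weakly to a probability measure $\nu^{(j)}$ on $[0,B]$.

\emph{Step 1: the limit is a point mass.} Let $g$ be continuous with compact
support. On $\{K>\beta\}$ we have $Y\ge h(x_\star)$, so
$g(\beta\sqrt\lambda\,Y)=0$ there once $\lambda$ is large. On $\{K=\beta\}$ we use
\eqref{eq:rec} and $\beta^2h(s)=s-s^2/(\beta+s)$. With $W=w_1+\dots+w_\beta$, this
gives
\[
 \frac{e^{\beta F(\lambda)-F(\beta^2\lambda)}}q\int g\,\dd\nu_{\beta^2\lambda}
 =\int g\Big(\frac W{\beta+W/\sqrt\lambda}\Big)
 \exp\Big(\frac{W^2}{\beta+W/\sqrt\lambda}\Big)\,\nu_\lambda^{\otimes\beta}(\dd w).
\]
Almost surely $W/\sqrt\lambda\le1$, so only a fixed compact set contributes to
the right-hand side. On that set the integrand converges uniformly to
$g(\bar w)e^{\beta\bar w^2}$. Put $\lambda=\beta^{2j}\lambda_n$. Taking first
$g=1$ on $[0,B]$, we see that the prefactor on the left converges to
$\int e^{\beta\bar w^2}\,\dd(\nu^{(j)})^{\otimes\beta}$. Taking then a general
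$g$, we obtain $\nu^{(j+1)}=\cR\nu^{(j)}$.

Thus $\nu^{(0)}=\cR^k\nu^{(-k)}$ for all $k\ge1$. By Lemma~\ref{lem:dyson},
$\nu^{(0)}=\delta_{w_\star}$ for some $w_\star\in[0,B]$. The convergence of the
prefactor for $j=0$ now reads
\begin{equation}\label{eq:lim1}
 F(\beta^2\lambda_n)-\beta F(\lambda_n)+\log q\longrightarrow-\beta w_\star^2 .
\end{equation}
Since \eqref{eq:nutail} provides uniform integrability, we also have, locally
uniformly in $t\in\R$,
\begin{equation}\label{eq:lim2}
 F(\lambda_n+t\sqrt{\lambda_n})-F(\lambda_n)
 =-\log\int e^{-ty}\,\nu_{\lambda_n}(\dd y)\longrightarrow tw_\star .
\end{equation}

\emph{Step 2: the location of the point mass.} Let $\gamma_n$ be a one-sided
derivative of $H$ at $\lambda_n$. By Lemma~\ref{lem:H} and concavity, the
left-hand side of \eqref{eq:lim2} is at most $t\sqrt{\lambda_n}\gamma_n+C$ for
large $n$. Hence $tw_\star\le\liminf_nt\sqrt{\lambda_n}\gamma_n+C$ for every
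$t\in\R$. Letting $t\to\pm\infty$ yields
\begin{equation}\label{eq:lim3}
 \sqrt{\lambda_n}\,\gamma_n\longrightarrow w_\star .
\end{equation}
Apply this to a fixed $p$ and to $\lambda_n=\beta^{2n}\lambda$. By scaling,
$\sqrt{\lambda_n}H'(\lambda_n\pm)=\sqrt\lambda H'(\lambda\pm)$, so the two
one-sided derivatives at $\lambda$ agree. Being concave and differentiable, $H$
is continuously differentiable.

\emph{Step 3: conclusion.} The original sequences were arbitrary. Therefore
\eqref{eq:lim1}--\eqref{eq:lim3} imply, with the asserted uniformity,
\begin{align}
 F(\beta^2\lambda)-\beta F(\lambda)+\log q+\beta\lambda H'(\lambda)^2&\longrightarrow0,
 \label{eq:lim4}\\
 F(\lambda+t\sqrt\lambda)-F(\lambda)-t\sqrt\lambda\,H'(\lambda)&\longrightarrow0 .
 \label{eq:lim5}
\end{align}
Let $J(\lambda)=F(\lambda)-H(\lambda)-(\log q+\beta\lambda H'(\lambda)^2)/(\beta-1)$.
This function is bounded on $[1,\infty)$, by Lemma~\ref{lem:H} and
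$0\le H'(\lambda)\le H(\lambda)/\lambda$. As $\lambda H'(\lambda)^2$ is invariant
under $\lambda\mapsto\beta^2\lambda$, the left-hand side of \eqref{eq:lim4}
equals $J(\beta^2\lambda)-\beta J(\lambda)$. Consequently
\[
 J(\lambda)=-\sum_{k\ge0}\beta^{-k-1}
 \big(J(\beta^{2k+2}\lambda)-\beta J(\beta^{2k}\lambda)\big)\longrightarrow0 .
\]
Together with \eqref{eq:lim5}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Theta}{\rm(i)} and Theorem~\ref{thm:tree}]
By \eqref{eq:root},
\[
 \bE e^{-\lambda(\cC-\sigma^{-2})}=p_re^{-rF(\lambda)}+O(e^{-\lambda x_\star}).
\]
Since $p_r\ge q\ge\eta$, the first term is at least $\eta e^{-C\sqrt\lambda}$ for
$\lambda\ge1$. It follows that the limit \eqref{eq:Theta} exists and that
\begin{equation}\label{eq:ThetaH}
 a\,\Theta_p(\log a)=rH(\lambda),\qquad
 (\Theta_p+\Theta_p')(\log a)=r\sigma^2aH'(\lambda),
 \qquad\text{where }\lambda=\frac{\sigma^2a^2}2 .
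\end{equation}
The second identity is the derivative of the first. Now
Theorem~\ref{thm:Theta}(i) follows from Lemma~\ref{lem:H},
Proposition~\ref{prop:F} and $0\le H'(\lambda)\le H(\lambda)/\lambda$.

As $z\to\infty$, Mills' ratio gives, uniformly in $\cC\ge\sigma^{-2}$,
\[
 \frac{\tail(\sigma z\sqrt\cC)}{\tail(z)}
 =\frac{1+o(1)}{\sigma\sqrt\cC}\exp\Big(-\frac{\sigma^2z^2}2(\cC-\sigma^{-2})\Big).
\]
The event $\{\cC-\sigma^{-2}>z^{-1/2}\}$ contributes at most $e^{-cz^{3/2}}$ to
the mean of the exponential, while the whole mean is at least $\eta e^{-Cz}$. Off
this event, $\sigma\sqrt\cC=1+o(1)$. Hence
\begin{equation}\label{eq:tailF}
 \bE\,\tail(\sigma z\sqrt\cC)=(1+o(1))\,p_r\,\tail(z)\,e^{-rF(\sigma^2z^2/2)} .
\end{equation}
Let $z=a+s$ and $\lambda=\sigma^2a^2/2$, so that
$\sigma^2z^2/2=\lambda+\sigma^2as+O(1)$. Since $r\sigma^2=\beta/(\beta-1)$,
\eqref{eq:ThetaH} gives
$r\beta\lambda H'(\lambda)^2/(\beta-1)=\frac12(\Theta+\Theta')^2$.
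Proposition~\ref{prop:F} therefore yields
\[
 rF(\sigma^2z^2/2)=a\Theta+s(\Theta+\Theta')+\frac r{r-2}\log q
 +\frac12(\Theta+\Theta')^2+o(1).
\]
Inserting this and $\tail(a+s)=\tail(a)e^{-as-s^2/2+o(1)}$ into \eqref{eq:tailF}
proves Theorem~\ref{thm:tree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Theta}{\rm(ii)}]
If the claim fails, there is a sequence of laws in $\cD$ along which
$0<\eps\to0$ and $\max\Theta_p-\min\Theta_p=o(\eps)$. Let $\mu_p$ be the law of
$h((K-\beta)x_\star)$ given $K>\beta$. It is carried by the countable compact set
$\{h(jx_\star):j\ge1\}\cup\{1/\beta\}$. Passing to a subsequence, we may assume
that $\mu_p$ converges weakly to a probability measure $\mu$ on this set.

For $g\in C^2([0,1])$ with $g(0)=0$, we claim that
\begin{equation}\label{eq:first}
 \bE g(Y)=\eps\int g\,\dd\mu_p+\beta\,\bE g(h(Y))+O_g(\eps^2).
\end{equation}
Indeed, on $\{K>\beta\}$, \eqref{eq:rec} and $h'(s)=(\beta+s)^{-2}$ give
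\[
 |Y-h((K-\beta)x_\star)|\le\frac{Y_1+\dots+Y_K}{(1+Kx_\star)^2}.
\]
Given $K$, the right-hand side has mean at most $\eps/(4x_\star)\le\eps$. On
$\{K=\beta\}$, the value $g(Y)$ differs from $\sum_ig(h(Y_i))$ by at most
$C_g\sum_{i<j}Y_iY_j$, which has mean $O_g(\eps^2)$. Finally,
$\bE g(h(Y))=O_g(\eps)$, so the factor $q$ may be dropped. This proves
\eqref{eq:first}.

Iterate \eqref{eq:first} $k$ times, starting from $g(y)=1-e^{-\lambda y}$. The
remainder satisfies $0\le\beta^k\bE g(h^k(Y))\le\lambda\beta^{-k}\eps$. Letting
$\eps\to0$ and then $k\to\infty$, we obtain, for each $\lambda>0$,
\[
 F(\lambda)/\eps\longrightarrow
 F_0(\lambda):=\sum_{i\ge0}\beta^i\int\big(1-e^{-\lambda h^i(y)}\big)\,\mu(\dd y).
\]
Since $1/h(y)=\beta^2/y+\beta$, the numbers $\beta^{2i}h^i(y)$ decrease to
$\zeta(y):=(1/y+\beta/(\beta^2-1))^{-1}>0$. Lemma~\ref{lem:H} gives
$|H(\lambda)-\beta^{-j}F(\beta^{2j}\lambda)|\le C\eps\beta^{-j}$ whenever
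$\beta^{2j}\lambda\ge1$. Hence
\[
 H(\lambda)/\eps\longrightarrow
 H_0(\lambda):=\lim_{j\to\infty}\beta^{-j}F_0(\beta^{2j}\lambda)
 =\sum_{i\in\Z}\beta^i\int\big(1-e^{-\lambda\beta^{-2i}\zeta(y)}\big)\,\mu(\dd y),
\]
where we used dominated convergence with the bound
$\beta^i\min\{1,\lambda\beta^{-2i}\}$.

By \eqref{eq:ThetaH} and our assumption, $H_0$ is a multiple of $\sqrt\lambda$.
So $H_0'$ is the Laplace transform of a multiple of the measure
$s^{-1/2}\,\dd s$. But the last display shows that $H_0'$ is the Laplace
transform of a non-zero purely atomic measure. This contradicts the uniqueness
theorem for Laplace transforms.
\end{proof}

\section{Extrema of the Gaussian free field on random graphs with given degrees}

Until the last step of the proof, $\G_N$ is the configuration model.

\subsection{The zero-average Green function on $\G_N$}

We begin with the spectral gap. This estimate is known, cf.\ \cite{GMS}. We
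include the usual counting argument to make clear that no bound on the degrees
is needed.

\begin{lemma}\label{lem:gap}
There is $\kappa=\kappa(\eta)>0$ such that $\G_N$ is a $\kappa$-balanced expander
with probability $1-o(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:q} the mean degree is at most $r/\eta$, so $\pi(x)\ge\eta/N$. Put
$2n=\sum_xd_x\ge3N$, $\alpha=10^{-3}$ and $I(y)=-y\log y-(1-y)\log(1-y)$. Call a
non-empty vertex set \emph{poor} if its total degree is $s\le n$ and fewer than
$\alpha s$ edges leave it. If there is no poor set, Cheeger's inequality
\cite[Chapter~13]{LP} shows that the spectral gap is at least $\alpha^2/2$.

Fix $s\le n$ and put $y=s/(2n)\le\frac12$. A set of total degree $s$ has at most
$s/3$ vertices. As $N\le2n/3$, there are at most $e^{2nI(y)/3}$ such sets. In a
poor set, some $2k\ge(1-\alpha)s$ of the half-edges are paired among themselves.
There are at most $e^{sI(\alpha)}$ choices for these half-edges, and each choice
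has probability
\[
 \binom nk\Big/\binom{2n}{2k}\le\binom nk^{-1}\le\sqrt{8k}\,e^{-nI(k/n)}
 \le2\sqrt s\,e^{-(1-\alpha)nI(y)} .
\]
We have $nI(y)\ge\frac s2\log\frac1y$ and $I(\alpha)\le0.012\log2$. The expected
number of poor sets is therefore at most $\sum_{s=1}^n2\sqrt s\,(s/2n)^{s/10}$.
This tends to zero by dominated convergence.
\end{proof}

Let $\ell=\lceil(\log N)^{1/3}\rceil$, and call a vertex \emph{heavy} if its
degree exceeds $e^\ell$. Let $(W_k)$ be the lazy walk, with transition matrix
$Q=(I+P)/2$. For a vertex $x$ of $\G_N$ or of $\T_p$, define
\[
 \tilde v(x):=\frac1{2d_x}\sum_{k=0}^{\ell-1}
 \P_x\big(W_k=x,\text{ and none of }W_0,\dots,W_k\text{ is heavy}\big).
\]
Truncation in time is also used in \cite{CHHK,HK}. Killing the walk at heavy
vertices keeps the relevant neighbourhood small, however large the degrees are.

\begin{lemma}\label{lem:local}
If $\G_N$ is a $\kappa$-balanced expander, with $\kappa$ from
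Lemma~\ref{lem:gap}, then $|G_{\G_N}(x,x)-\tilde v(x)|\le Ce^{-c\ell}$ for all
$x\in[N]$. On $\T_p$ we have $0\le1/\cC-\tilde v(o)\le Ce^{-c\ell}$.
\end{lemma}

\begin{proof}
The spectral decomposition gives
\[
 G_{\G_N}(x,x)=\frac1{2d_x}\sum_{k\ge0}\big(Q^k(x,x)-\pi(x)\big),\qquad
 0\le Q^k(x,x)-\pi(x)\le(1-\kappa/2)^k .
\]
Thus the terms with $k\ge\ell$ contribute at most $Ce^{-c\ell}$. Dropping
$\pi(x)$ from the other terms costs at most $\ell/N$. If $z$ is heavy, then
$Q^j(z,x)\le d_x/d_z\le d_xe^{-\ell}$ for all $j\ge0$, by reversibility. By the
Markov property at the first visit to a heavy vertex, the paths with such a visit
contribute at most $\ell e^{-\ell}$.

On the tree, $1/\cC=(2d_o)^{-1}\sum_{k\ge0}Q^k(o,o)$. All degrees are at least
three, so the distance of $W_k$ from $o$ has bounded increments with conditional
mean at least $1/6$. Azuma's inequality gives $Q^k(o,o)\le e^{-ck}$. Heavy
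vertices are treated as before.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $x,y$ be independent uniform vertices, independent of $\G_N$. The law of
$(\tilde v(x),\tilde v(y))$ is within total variation distance $N^{-1+o(1)}$ of
the law of two independent copies of $\tilde v(o)$ in $\T_{p^N}$.
\end{lemma}

\begin{proof}
Explore the graph in breadth-first order from $x$ and from $y$. We only reveal
the partners of half-edges at non-heavy vertices of depth less than $\ell$. This
determines $\tilde v(x)$ and $\tilde v(y)$. The number of steps, and the number
of half-edges at discovered non-heavy vertices, are at most
$L=4e^{\ell(\ell+1)}=N^{o(1)}$.

At each step, propose a partner uniformly among all half-edges, independently of
the past. Say that a collision occurs if the proposal was made before or belongs
to a discovered non-heavy vertex. This covers all unavailable half-edges, so
proposals may be accepted until the first collision. The degrees of $x$ and $y$
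are independent with law $p^N$. The degrees of the vertices carrying the
proposals are independent with the size-biased law. We use these degrees to grow
two independent copies of $\T_{p^N}$.

If $x\ne y$ and there is no collision, the values of $\tilde v$ in the graph and
in the trees agree. A heavy vertex may be reached more than once, but this is
irrelevant because the walk is killed there. The coupling fails with probability
at most $(1+2L^2)/N$.
\end{proof}

\subsection{Proof of main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t\in\R$ and put $z=m_N+tb_N$. By Theorem~\ref{thm:Theta}(i), $z=a_N+O(1)$.
Let $\omega(v)=\tail(\sigma z/\sqrt v)$ for $v>0$, and $\omega(0)=0$. We apply
Theorem~\ref{thm:tree} with $p=p^N$, $a=a_N$ and $s=z-a_N$. By
\eqref{eq:centring},
\[
 a_N(s+\Theta)=\log p_r-\frac r{r-2}\log q-\frac12\Theta'^{\,2}+t,\qquad
 s+\Theta+\Theta'=\Theta'+o(1).
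\]
Since $N\tail(a_N)\to1$, we obtain
\begin{equation}\label{eq:mean}
 N\,\bE\,\omega(1/\cC)\longrightarrow e^{-t}.
\end{equation}
Our aim is to deduce that
\begin{equation}\label{eq:goal}
 \Lambda_{\G_N}\big(\sigma(m_N+tb_N)\big)\longrightarrow e^{-t}
 \qquad\text{in $\bP$-probability.}
\end{equation}

Uniformly over $v,v'\ge0$ with $|v-v'|\le Ce^{-c\ell}$, we have
\[
 \omega(v)=(1+o(1))\,\omega(v')+O(N^{-2}).
\]
Indeed, if $\min\{v,v'\}\le\sigma^2/4$, both values are at most $N^{-2}$ for
large $N$. Otherwise, the two arguments of $\tail$ are $O(\sqrt{\log N})$ and
differ by $O(e^{-c\ell}\sqrt{\log N})$, and we use $|(\log\tail)'(y)|\le1+y$ for
$y\ge0$. Lemma~\ref{lem:local} and \eqref{eq:mean} thus give
$N\bE\,\omega(\tilde v(o))\to e^{-t}$. In the same way, on the event of
Lemma~\ref{lem:gap},
\[
 \Lambda_{\G_N}(\sigma z)=(1+o(1))\sum_x\omega(\tilde v(x))+O(1/N).
\]

Call $x$ \emph{bad} if $\tilde v(x)>\sigma^2$. On the tree,
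$\tilde v(o)\le1/\cC\le\sigma^2$. By Lemma~\ref{lem:couple}, the expected number
of bad vertices is therefore at most $N^{o(1)}$. On the event of
Lemma~\ref{lem:gap}, \eqref{eq:corr} and Lemma~\ref{lem:local} give
$\tilde v(x)\le C$, and hence $\omega(\tilde v(x))\le N^{-c}$, for all $x$. So
the contribution of the bad vertices tends to zero in probability.

It remains to consider $S_N=\sum_x\omega(\min\{\tilde v(x),\sigma^2\})$. Each
summand is at most $\tail(z)=N^{-1+o(1)}$. By Lemma~\ref{lem:couple}, for
$k=1,2$,
\[
 \Big|\bE S_N^k-\big(N\bE\,\omega(\tilde v(o))\big)^k\Big|
 \le\big(N\tail(z)\big)^kN^{-1+o(1)}=N^{-1+o(1)} .
\]
Thus $S_N\to e^{-t}$ in $L^2$, which proves \eqref{eq:goal}.

In case (b), the graph is the configuration model conditioned to be simple. By
\cite[Theorem~1.1]{Janson}, the probability of being simple stays bounded away
from zero when $\sum_xd_x^2=O(\sum_xd_x)$. Hence Lemma~\ref{lem:gap} and
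\eqref{eq:goal} hold in case (b) as well.

In either case, a diagonal argument yields sets $\Omega_N$ of $\kappa$-balanced
expanders with $\bP(\G_N\in\Omega_N)\to1$ such that, for every rational $t$, the
convergence in \eqref{eq:goal} is uniform on $\Omega_N$. By monotonicity the same
is true for every real $t$. Theorem~\ref{thm:comp}(ii), with
$\tau_N(u)=(u/\sigma-m_N)/b_N$, gives the convergence along every sequence
$\G_N\in\Omega_N$. Expectations of bounded continuous functionals therefore
converge uniformly on $\Omega_N$, and the annealed statement follows.
\end{proof}

\begin{remark}\label{rem:limit}
Suppose that $p^N\to p\in\cD$, and that the corresponding laws of $K$ are at
total variation distance $\Delta_N\le N^{-\delta}$ for some $\delta>0$. Then
$m_N$ may be computed from $p$ instead of $p^N$. To see this, couple the two
trees vertex by vertex. As $K/(1+Kx_\star)^2\le\frac12$, \eqref{eq:rec} gives
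$\bE|Y-Y'|\le\frac12\Delta_N+\frac12\bE|Y-Y'|$. The two values of
$e^{-F(\lambda)}$ thus differ by at most $\lambda\Delta_N$. For
$\lambda=O(\log N)$ this is $o(e^{-F(\lambda)})$, so \eqref{eq:tailF} shows that
\eqref{eq:mean} remains true.

In this situation $\max_xZ_x-a_N+\Theta_p(\log a_N)\to0$ in probability. Let $N$
run through the even integers, say, so that $\log a_N$ diverges with vanishing
increments. If $1-q(p)$ is positive and small enough, then
Theorem~\ref{thm:Theta}(ii) shows that $\max_xZ_x-a_N$ is tight but does not
converge in law.
\end{remark}

\end{document}
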